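# Attention Dynamics under Arbitrary Feature Shifts: Exact Fine-Tuning and Worst-Case Forgetting in In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer trained for in-context learning (ICL) on one set of features can be fine-tuned on another, possibly at a cost on the first. Deng, Sow, Lin and Liang bounded this cost for one-layer softmax attention, assuming that the correlation matrix between the $K$ training features and the $K$ out-of-distribution (OOD) features is diagonal. We remove this assumption and replace the bounds by an exact law. For every pair of orthonormal feature sets, gradient descent changes the attention weights by water-filling, up to an additive $O(\log K)$ that does not depend on the target loss $\epsilon$. For almost every shift we determine the weights up to $o(1)$ as $\epsilon\to0$, and hence the error on any orthonormal test domain up to a factor $1+o(1)$. The law reveals effects that diagonal shifts cannot produce. One fine-tuning phase can erase a constant fraction of the source features. For small $\epsilon$, relearning them takes $\epsilon^{-\Theta(K^{1/4})}$ steps in the worst case, whereas the time to learn them from scratch is linear in $1/\epsilon$. We also extend the law to any number of phases.

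## 1 Introduction

In-context learning is the ability of a trained transformer to solve a task from examples in its prompt [2]. The regression framework of Garg et al. [3] made it possible to study how gradient descent (GD) produces this ability, both for linear attention [4] and for softmax attention [5].

Deng et al. [1] asked what happens to softmax attention when the features change. They computed the OOD error of the trained model [1, Theorem 5.1]. They then bounded the weight updates during fine-tuning on the OOD domain and expressed the source loss through these updates [1, Theorems 5.5 and 5.6].

Their fine-tuning results require each OOD feature to be orthogonal to every training feature except its own counterpart, which they list as a limitation. Their proof relies on every weight of an incorrect feature decreasing, and this is false for general shifts. Even under their assumption, the updates are only bracketed, so the exponent of the source loss is in general undetermined.

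We work in the same model and make the following contributions.

1) We characterize fine-tuning under **every** orthonormal shift, with the optimal time bound and an explicit formula for the final weights (Theorem 2).

2) For almost every shift we find the weights up to $o(1)$ and the leading constant of the fine-tuning time (Theorem 3). This gives the exact forgetting, and the error on any third domain (Theorem 4).

3) We prove matching upper and lower bounds on worst-case forgetting and on the exponent of the time needed to undo it (Theorem 5).

4) We give the limiting weights after any number of phases, provided certain exact ties do not occur (Theorem 6).

## 2 Related Work

**In-context learning:** The model, the two types of attention weights and their gradient formulas come from Huang et al. [5]. Distribution shift for linear attention is studied in [4, 6]. Lee et al. [7] analyze the loss of ICL ability under fine-tuning, and Li et al. [8] analyze forgetting within a prompt, both for linear attention. The closest work is [1]. From it we take the conservation law for the weights, the idea that incorrect features keep their order, and the comparison argument behind Theorem 2(2).

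**Continual learning and projections:** Weakly regularized continual classification performs successive projections onto margin constraints [9, 10]. Unregularized training generally does not [9, 11]. We show that unregularized GD on the nonconvex attention loss does perform such a projection in the first fine-tuning phase, and that it can fail to do so in the next.

**Softmax dynamics:** Slow escape from a saturated softmax is known from policy optimization [12, 13]. In Theorem 5 the saturation is created by one ordinary fine-tuning phase. Differences of the form $e^{-z_i}-e^{-z_j}$, which we use in Lemma A.3, also appear in a potential of Varre et al. [14] for a different softmax flow.

## 3 Preliminaries

**In-Context Learning:** A feature set is a matrix $W=[w_1,\dots,w_K]\in\mathbb R^{d\times K}$ with orthonormal columns, where $K\ge2$. As in [1], the inputs $x_1,\dots,x_N$ of a prompt contain each feature equally often. The labels are $y_i=\langle\theta,x_i\rangle$ with $\theta\sim\mathcal N(0,I_d)$, and the query $x_{\rm query}$ is a uniformly random feature.

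**Self-Attention Layer with Reparameterization:** The trainable parameter is $Q\in\mathbb R^{d\times d}$, and the prediction is
$$\hat y_{\rm query}=\frac{\sum_i y_i\exp(x_i^\top Qx_{\rm query})}{\sum_i\exp(x_i^\top Qx_{\rm query})}.$$

**Notations:** Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript or the text says otherwise. Limits and $o(1)$ terms refer to $\epsilon\to0$ with $K$, the step size and the features fixed. We write $x_+=\max\{x,0\}$ and $J=I_K-\frac1K\mathbf 1\mathbf 1^\top$.

## 4 OOD Generalization and Fine-tuning

**Training Loss and Algorithm:** Averaging over $\theta$, the loss of the $k$-th feature of $W$ is
$$L_k^W(Q)=\tfrac12\mathbb E\big[\mathbf 1_{\{x_{\rm query}=w_k\}}(\hat y_{\rm query}-\langle\theta,w_k\rangle)^2\big]=\tfrac1K\,\ell_k(W^\top Qw_k),$$
where $\ell_k(z)=\frac12\|\mathrm{softmax}(z)-e_k\|^2$. A *phase* on $W$ runs GD on $\sum_kL_k^W$ with step size $\eta$. It stops at the first iterate with $L_k^W\le\epsilon/K$ for all $k$. Throughout,
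$$0<\epsilon\le1/8,\qquad 0<h:=\eta/K\le1/2 .$$
By the chain rule, each column of $Z=W^\top QW$ follows its own recursion, and these columns determine $Q$:
$$z\leftarrow z-h\nabla\ell_k(z)\quad(z=Ze_k),\qquad Q_{\rm end}-Q_{\rm start}=W(Z_{\rm end}-Z_{\rm start})W^\top.\tag{1}$$

**OOD Testing Data:** The training features are $V$, the OOD features are $U$, and the shift is $M=V^\top U$. When $d\ge2K$, every $M$ with $\|M\|\le1$ occurs: take $V=\binom I0$ and $U=\binom{M}{(I-M^\top M)^{1/2}}$. Assumption 5.4 of [1] says that $M=\mathrm{diag}(\gamma_1,\dots,\gamma_K)$. We make no assumption on $M$.

**Fine-tune and Forgetting:** Starting from $Q=0$, a phase on $V$ takes $T_1$ steps, and a subsequent phase on $U$ takes $T_2$ steps. The forgetting is
$$F_k=L_k^V(Q^{(T_1+T_2)})-L_k^V(Q^{(T_1)}),\qquad F=\textstyle\sum_kF_k.$$
The *relearning time* $T_3$ is the length of a third phase, run again on $V$.

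## 5 Main Results

**Two types of attention weights.** In the column $z=W^\top Qw_k$, the entry $z_k$ is the $\alpha$-type weight, and the entries $z_n$ with $n\ne k$ are the $\beta$-type weights. Define the *margin* and the *inversion*
$$\mu_k(z)=z_k-\max_{n\ne k}z_n,\qquad \mathcal I_k(z)=\sum_{n\ne k}(z_n-z_k)_+ .$$

**Water-filling.** For a target margin $r$, the *water level* of $z$ is the unique $\tau$ with
$$\tau+r-z_k=\sum_{n\ne k}(z_n-\tau)_+ .\tag{2}$$
Let $\Pi_{k,r}z$ have $k$-th entry $\tau+r$ and other entries $\min\{z_n,\tau\}$. This is the Euclidean projection of $z$ onto $\{\mu_k\ge r\}$, with multipliers $(z_n-\tau)_+$. By (2), $\tau$ is decreasing and $1$-Lipschitz in $r$, so every entry of $\Pi_{k,r}z$ is $1$-Lipschitz in $r$.

### 5.1 OOD generalization

Put $G=M^\top JM$ and $\rho_\epsilon=\log\big(\sqrt{K(K-1)/(2\epsilon)}-(K-1)\big)$.

**Lemma 1.** *We have $Q^{(T_1)}=\rho VJV^\top$ with $\rho=\rho_\epsilon+O(h\epsilon)=\log(K/\sqrt\epsilon)+O(1)$, and hence $U^\top Q^{(T_1)}U=\rho G$. For every shift and every $k$,*
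$$\sum_{n\ne k}G_{nk}^2\le\tfrac14,\qquad \mathcal I_k(Ge_k)\le\tfrac14 .$$

The first sentence is [1, Theorem 5.1] in matrix form. The inequalities limit how strongly the trained model can prefer incorrect OOD features. They take the place of the diagonal assumption.

### 5.2 Fine-tuning Analysis

Let $\tau_k$ be the water level of $Ge_k$ for margin $1$. Define
$$\bar\Lambda_{nk}=(G_{nk}-\tau_k)_+\ \ (n\neq k),\qquad \bar\Lambda_{kk}=0,\qquad \bar\Delta_k=\sum_n\bar\Lambda_{nk},$$
$$D=\mathrm{diag}(\bar\Delta)-\bar\Lambda,\qquad \bar Q=VJV^\top+UDU^\top .$$
After $t$ fine-tuning steps, let $\Delta_k^{(t)}$ be the increase of $u_k^\top Qu_k$ and let $\Lambda_{nk}^{(t)}$ be the decrease of $u_n^\top Qu_k$. Write $G_k^{\min},G_k^{\rm avg},G_k^{\max}$ for the minimum, mean and maximum of $G_{nk}$ over $n\ne k$.

**Theorem 2.** *The following hold for all feature sets $V$ and $U$.*

*(1) $T_2=O\big(\frac K\eta(K+\frac1\epsilon)\big)$.*

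*(2) For all $t$ and $n\ne k$, we have $\big|\Lambda_{nk}^{(t)}-\frac{1}{K-1}\Delta_k^{(t)}\big|\le\rho(G_k^{\max}-G_k^{\min})$. If $L_k^U\le\epsilon/K$ first holds at a step $t_k\ge1$, then*
$$\rho(1-G_{kk}+G_k^{\rm avg})-O(h\epsilon)\le\tfrac K{K-1}\Delta_k^{(t_k)}\le\rho(1-G_{kk}+G_k^{\max})+O(h\epsilon).$$

*(3) $Q^{(T_1+T_2)}=\rho\bar Q+UEU^\top$, where $\max_{n,k}|E_{nk}|=O(\log K)$.*

Three remarks are in order.

(1) For diagonal $M$ we have $G_{kk}=(1-\frac1K)\gamma_k^2$ and $G_{nk}=-\gamma_n\gamma_k/K$. Part (2) then gives estimates of the form in [1, Theorem 5.5], with explicit constants. The lower bound on $\epsilon$ used in [1, Lemma F.2] is not needed.

(2) The intervals in part (2) generally have length proportional to $\rho$, which tends to infinity. Part (3) identifies every weight at the common stopping time, with an error independent of $\epsilon$.

(3) The orders in parts (1) and (3) are both optimal; see Appendix F.

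To identify $E$, let $A_k=\{n\ne k:G_{nk}>\tau_k\}$, $m_k=|A_k|$ and $m^*=\max_km_k$. Call the shift *regular* if $G_{nk}\ne\tau_k$ for all $n\ne k$. Put
$$b_k=\frac12\log\frac{(m_k+1)^2\,m^*}{(m^*+1)K(K-1)},\qquad B_{kk}=\frac{m_kb_k}{m_k+1},\qquad B_{nk}=-\frac{b_k\mathbf 1_{\{n\in A_k\}}}{m_k+1}\ \ (n\ne k).$$

**Theorem 3.** *Lebesgue-almost every $M$ is regular. For a regular shift, $m^*\ge1$ and*
$$Q^{(T_1+T_2)}=\rho\bar Q+UBU^\top+o(1),\qquad T_2=(1+o(1))\frac{m^*}{m^*+1}\cdot\frac{K}{4\eta\epsilon}.$$

Training from scratch is the case $M=0$, where $m^*=K-1$. So $T_2/T_1$ tends to a limit in $(\frac12,1]$. Under a regular shift, however small, the first phase asymptotically saves less than half of the work.

**Theorem 4.** *Let $W$ be any test feature set, and let $\sigma_k^W=\mu_k(W^\top\bar Qw_k)$. For every shift,*
$$L_k^W(Q^{(T_1+T_2)})=\Theta_K\big(\epsilon^{(\sigma_k^W)_+}\big).$$
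*For a regular shift, $L_k^W(Q^{(T_1+T_2)})=(1+o(1))\,L_k^W(\rho\bar Q+UBU^\top)$.*

On the source domain, with $a_k=M^\top e_k$, the exponent is
$$\sigma_k:=\sigma_k^V=1+\min_{n\ne k}(a_k-a_n)^\top Da_k.\tag{3}$$
For small $\epsilon$ there are three regimes:

- If $\sigma_k>1$, then $F_k<0$.
- If $0<\sigma_k<1$, then $F_k>0$, but $F_k\to0$.
- If $\sigma_k\le0$, then $F_k$ stays bounded away from zero, and we call the forgetting *catastrophic*.

### 5.3 Worst-Case Forgetting and Later Phases

Diagonal shifts always have $\sigma_k\ge3/4$ (Appendix F), so they never cause catastrophic forgetting. General shifts do.

**Theorem 5.** *Let $d\ge2K$. There are absolute constants $c_0,C_0>0$ with the following properties.*

*(1) For every shift and every $x\ge1$, at most $10^3K/x^4$ indices satisfy $\sigma_k\le-x$. For each $x$ with $1\le x\le c_0K^{1/4}$, some shift has at least $c_0K/x^4$ such indices. For $x=1$, this shift has $\liminf_{\epsilon\to0}F\ge c_0$.*

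*(2) If $K\ge C_0$ and $\epsilon\le e^{-K}$, then*
$$\epsilon^{-c_0K^{1/4}}\le\sup_{U,V}\ \eta T_3\le\epsilon^{-C_0K^{1/4}}.$$

Thus a $\mathrm{poly}(K,1/\epsilon,1/\eta)$ time bound holds for the first two phases under every shift, and fails for the third. The failure comes from GD and not from the model class, since $Q=\rho I_d$ meets the stopping rule on every feature set.

Later phases can start with large inversions, and two new effects appear. The first is a plateau, whose length is governed by
$$\pi_k(z)=\max_{\emptyset\ne\mathcal B\subseteq[K]\setminus\{k\}}\Big(\frac1{|\mathcal B|}\sum_{n\in\mathcal B}z_n-\max_{j\notin\mathcal B}z_j\Big)_+ .$$
The second is that some $\beta$-type weights can be lifted permanently. Put $\mathcal P_{k,r}z=\Pi_{k,r}z$ if $\mathcal I_k(z)\le r$. Otherwise let
$$A=\{n:z_n>z_k\},\qquad \tau'=z_k+\frac{\mathcal I_k(z)-r}{|A|+1},$$
and obtain $\mathcal P_{k,r}z$ from $z$ by setting the entries in $A$ to $\tau'$ and the $k$-th entry to $\tau'+r$.

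**Theorem 6.** *Run a phase on $W$ from $Q_\epsilon$, where $Q_\epsilon/\rho\to Q_0$. Put $z^k=W^\top Q_0w_k$ and $\pi^*=\max_k\pi_k(z^k)$.*

- *If $\pi^*\le2$, set $r_k=1$ for all $k$.*
- *If $\pi^*>2$, assume that only one index attains $\pi^*$. Set $r_k=1$ for that index and $r_k=\pi^*/2$ for the others.*

*Assume also that $z^k_n\ne z^k_k$ for all $n\ne k$ whenever $\mathcal I_k(z^k)>r_k$. Then the final iterate $Q'_\epsilon$ satisfies*
$$Q'_\epsilon/\rho\to Q_0+\sum_kW(\mathcal P_{k,r_k}z^k-z^k)w_k^\top .$$
*If some $\mu_k(z^k)<1$, the phase lasts $\epsilon^{-\max\{1,\pi^*/2\}+o(1)}$ steps.*

Starting from $Q_0=0$, the theorem can be iterated along any finite sequence of domains that avoids the excluded ties. The result can differ from successive projections already in the third phase (Appendix G).

## 6 Conclusion

We determined how GD fine-tunes one-layer softmax attention under an arbitrary orthonormal feature shift, what the model forgets, and how long relearning can take. **Limitations:** We keep the one-layer model, noiseless labels and balanced prompts of the main theorems of [1], and we report no experiments. Theorem 2(3) is informative when $\log(1/\epsilon)\gg\log K$, and Theorems 3, 4 and 6 concern fixed $K$. The constants in Theorem 5 are not optimized: for $x=1$ the construction needs $K$ of order $10^7$.

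## A Supporting Lemmas

**Notations.** Fix $k$, and let $z(t)$ follow (1) from an arbitrary $z(0)$. The index $n$ ranges over $[K]\setminus\{k\}$, and a superscript $+$ denotes the next iterate. Put $\mathcal I=\mathcal I_k(z(0))$ and
$$\mathcal Z=\sum_je^{z_j},\quad p_j=\frac{e^{z_j}}{\mathcal Z},\quad s=1-p_k,\quad q_n=\frac{p_n}s,\quad \kappa=\sum_nq_n^2,\quad g=\log\frac{p_k}s,$$
$$R=2\ell_k=s^2(1+\kappa),\quad c=p_k-\|p\|^2=s-R,\quad \omega=\max_nz_n,\quad \mu=z_k-\omega .$$
Since $\partial_j\ell_k=p_j\big((p-e_k)_j-\langle p,p-e_k\rangle\big)$, one step is
$$z_k^+=z_k+\xi_k,\qquad z_n^+=z_n-\xi_n,\qquad \xi_k=hp_kR,\qquad \xi_n=hp_n(c+p_n).$$
We have $\xi_k=\sum_n\xi_n$, so $\sum_jz_j$ is conserved. From $s-2s^2\le c+p_n\le2s-s^2$ and $1/s=1+e^g$ we obtain
$$|c+p_n|\le1,\quad |\xi_j|\le2h\min\{p_j,s^2\},\quad \tfrac12s^2\le\ell_k\le s^2,\quad e^\mu/K\le1/s\le1+e^\mu.\tag{4}$$

**Lemma A.1.** *The order of the $z_n$ is preserved, so one index $*$ attains $\omega$ at all times. Moreover, $\omega$ is nonincreasing, $\mu$ is nondecreasing, and*
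$$0\le\omega^+-z_n^+\le(1-hp_n^2)(\omega-z_n).$$

*Proof.* In a given step, all $z_n$ are updated by the same map $\zeta\mapsto\zeta-hu(c+u)$, where $u=e^\zeta/\mathcal Z\le s$. Its derivative is $1-hu(c+2u)\ge1-hs^2(3-s)\ge0$, so the order is preserved.

Since $\|p\|^2\le\max\{p_k,p_*\}$, we have $c+p_*\ge0$. Thus $\omega$ does not increase, while $z_k$ increases. Finally,
$$\xi_*-\xi_n=h(p_*-p_n)(c+p_*+p_n)\ge hp_n^2(e^{\omega-z_n}-1)\ge hp_n^2(\omega-z_n).\qquad\square$$

**Lemma A.2.** *With $\nu=\sum_nq_n(q_n-\kappa)^2$,*
$$hs^2(p_k+\nu/2)\le g^+-g\le4hs^2 .$$
*In particular, $s^+\le s\le e^2s^+$. The first time $t_0$ with $g\ge0$ is at most $16/(hp_k(0))$, and*
$$\tfrac h4(t-t_0)\le s_t^{-2}\le s_0^{-2}+108ht.\tag{5}$$

*Proof.* We have $g^+-g=\xi_k-\log\sum_nq_ne^{-\xi_n}$. Jensen's inequality and (4) give the upper bound. For the lower bound, write
$$\xi_n=hs^2q_n\big(p_k(1+\kappa)+q_n-\kappa\big)\ge\xi_n':=hs^2q_n(q_n-\kappa).$$
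Then $\sum_nq_n\xi_n'=hs^2\nu$ and $\sum_nq_n\xi_n'^2\le h^2s^4\nu$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\sum_nq_ne^{-\xi_n}\le1-hs^2\nu/2$. Together with $\xi_k\ge hp_ks^2$, this proves the lower bound.

While $g<0$, we have $g^+-g\ge he^g/8$, so $e^{-g}$ falls by at least $h/16$ per step. It starts at $1/p_k(0)-1$ and exceeds $1$ before $t_0$, which gives the bound on $t_0$. When $g\ge0$, we have $g^+-g\ge he^{-2g}/8$, so $e^{2g}$ grows by at least $h/4$ per step. Since $s^{-2}\ge e^{2g}$, the left side of (5) follows.

For the right side, $1/s^+\le e^{4hs^2}/s$. By convexity, $s^{-2}$ grows by at most $(e^{8hs^2}-1)/s^2\le2(e^4-1)h\le108h$ per step. $\square$

The next lemma is the key step. Although $z_n$ may move in either direction, $e^{-z_n}-e^{-z_k}$ always increases, at a rate that is the same for all $n$ up to a constant factor.

**Lemma A.3.** *Let $\lambda_n=e^{-z_n(t)}-e^{-z_n(0)}$ and $S=\sum_{t'<t}hs_{t'}/\mathcal Z_{t'}$. Then*
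$$\lambda_n\le e^{-\omega_t},\qquad \tfrac12S-e^{-z_k(0)}\le\lambda_n\le\tfrac52S.\tag{6}$$
*Consequently,*
$$z_n(t)\ge\min\{z_n(0),\omega_t\}-\log2,\tag{7}$$
$$z_n(t)\le z_n(0)+\log2\quad\text{if }z_n(0)\le z_k(0)-\log2.\tag{8}$$

*Proof.* One step changes $e^{-z_n}$ by $\psi(p_n)/\mathcal Z$, where $\psi(u)=(e^{\xi}-1)/u$ and $\xi=hu(c+u)$. We have
$$u^2\psi'(u)=e^\xi(\xi-1+hu^2)+1\ge0 .$$
By Lemma A.1, $p_n\le p_*$ at all times, so $\lambda_n\le\lambda_*\le e^{-\omega_t}$.

One step changes $e^{-z_n}-e^{-z_k}$ by $1/\mathcal Z$ times
$$\frac{e^{\xi_n}-1}{p_n}-\frac{e^{-\xi_k}-1}{p_k}=h(s+p_n)+E_n-E_k,\qquad 0\le E_j\le\xi_j^2/p_j .$$
Here we used $c+R=s$. Now $E_n\le h^2p_n\le hs/2$ and $E_k\le4h^2p_ks^4\le hs/2$. The change therefore lies between $\frac12hs/\mathcal Z$ and $\frac52hs/\mathcal Z$. Summing over the steps and using $0\le e^{-z_k(0)}-e^{-z_k(t)}\le e^{-z_k(0)}$ proves (6).

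The bound $\lambda_n\le e^{-\omega_t}$ gives (7), and $\lambda_n\ge-e^{-z_k(0)}$ gives (8). $\square$

**Lemma A.4.** *For any $t$, let $\tau$ be the water level of $z(0)$ for margin $\mu_t$. Then $\omega_t\ge\min\{\tau,z_k(0)\}-\log6$, and*
$$\|z(t)-\Pi_{k,\mu_t}z(0)\|_\infty\le\log K+2+(\mathcal I-\mu_t)_+ .$$

*Proof.* Translate so that $z_k(0)=0$. Write $\omega=\omega_t$, $\mu=\mu_t$ and $\chi=(\mathcal I-\mu)_+$. The function $f(u)=u+\mu-\sum_n(z_n(0)-u)_+$ has slope at least $1$ and vanishes at $\tau$. Since $f(\chi)\ge0$ and $f(\omega_0)=\mu_t-\mu_0\ge0$, we have $\tau\le\min\{\chi,\omega_0\}$. By conservation,
$$\omega+\mu=z_k(t)=\sum_n\big(z_n(0)-z_n(t)\big).\tag{9}$$

*Upper bound on $\omega$.* By (6), the $n$-th term of (9) is at most
$$\log(1+e^{z_n(0)-\omega})\le(z_n(0)-\omega+\log K)_++1/K .$$
Hence $f(\omega-\log K)\le1$, and $\omega\le\tau+\log K+1$.

*Lower bound on $\omega$.* If $S\ge2$, then every $\lambda_n\ge0$, so $z_n(t)\le\min\{z_n(0),\omega\}$. Then (9) gives $f(\omega)\ge0$, that is, $\omega\ge\tau$. If $S<2$, then $e^{-\omega}\le e^{-\omega_0}+5\le e^{-\tau}+5$. In both cases,
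$$\omega\ge\min\{\tau,0\}-\log6\ge\tau-\chi-\log6 .$$

The error in coordinate $k$ is $\omega-\tau$, which is now bounded. For coordinate $n$, (7) gives $z_n(t)\ge\min\{z_n(0),\tau\}-\chi-\log12$. In the other direction, $z_n(t)\le\omega\le\tau+\log K+1$. Either (8) applies, or $z_n(0)\ge-\log2\ge\tau-\chi-\log2$. In both cases $z_n(t)\le\min\{z_n(0),\tau\}+\chi+\log K+2$. Since $\log12\le\log K+2$, the lemma follows. $\square$

**Lemma A.5.** *Let $\pi=\pi_k(z(0))$. If $\pi>1$, then $\ell_k>1/8$ for all $t\le e^{\pi-1}/(4\eta)$. For every $z(0)$, we have $ht_0=O_K\big((1+|\mu_0|)e^\pi\big)$.*

*Proof.* For a set $\mathcal B$ as in the definition of $\pi_k$, let $\Gamma_{\mathcal B}$ be the mean of $z$ over $\mathcal B$ minus its maximum outside $\mathcal B$.

For the first claim, choose $\mathcal B$ with $\Gamma_{\mathcal B}(0)=\pi$. Every $j\notin\mathcal B$ has $p_j\le e^{-\Gamma_{\mathcal B}}$, so $z_j$ moves by at most $2he^{-\Gamma_{\mathcal B}}$ in one step. By conservation, $\Gamma_{\mathcal B}$ falls by at most $4hKe^{-\Gamma_{\mathcal B}}=4\eta e^{-\Gamma_{\mathcal B}}$. By induction, $\Gamma_{\mathcal B}\ge\pi-1>0$ on the stated range. There $s>1/2$, so $\ell_k>1/8$.

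For the second claim, fix $t<t_0$ and take $\mathcal B=\{n:z_n(t)\ge\omega_t-\log2K\}$. By (7), no coordinate outside $\mathcal B$ has fallen by more than $\log2$. By conservation, $\Gamma_{\mathcal B}(t)\le\pi+O_K(1)$. So some $j\notin\mathcal B$ has $z_j(t)\ge\omega_t-\pi-O_K(1)$.

If $j=k$, then $p_k=\Omega_K(e^{-\pi})$. Otherwise $\Omega_K(e^{-\pi})\le q_j\le1/(2K)$, and $\kappa\ge1/K$ gives $\nu\ge q_j/(4K^2)$. In both cases, Lemma A.2 and $s\ge1/2$ give $g^+-g=\Omega_K(he^{-\pi})$. Finally, $g_0\ge\mu_0-\log K$. $\square$

## B Proof of Lemma 1

Starting from zero, the $\beta$-type weights of a column stay equal and the column sums to zero. So the $k$-th column is $\mu Je_k$, with the same $\mu$ for all $k$. Its loss is
$$\frac{K(K-1)}{2(e^\mu+K-1)^2},$$
which decreases in $\mu$ and equals $\epsilon$ at $\mu=\rho_\epsilon>0$. By (4) and $s\le e^2s^+$, any step that ends with $\ell_k\le\epsilon$ raises $\mu$ by at most $4hs^2=O(h\epsilon)$. With (1), this proves the first sentence.

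Since $0\preceq G\preceq I$, we have $G^2\preceq G$. With $a=G_{kk}$, this gives $\sum_{n\ne k}G_{nk}^2\le a(1-a)\le1/4$. If $a=0$, the column vanishes. Otherwise $(x-a)_+\le x^2/(4a)$ for every real $x$, so $\mathcal I_k(Ge_k)\le(1-a)/4$. $\square$

By (2), $\mathcal I_k(Ge_k)\le1$ implies
$$\tau_k\le G_{kk},\qquad \bar\Delta_k=\tau_k+1-G_{kk}\le1.\tag{10}$$

## C Proof of Theorem 2

We apply Appendix A with $z(0)=\rho Ge_k$, so that $\mathcal I\le\rho/4$.

**Part (1).** The function $e^u-1$ is superadditive on $[0,\infty)$, so
$$1/p_k(0)\le K-1+e^{\mathcal I}\le K+e^{\rho/4}=O(K+1/\epsilon).\tag{11}$$
By (4) and (5), $\ell_k\le\epsilon$ for all $t\ge t_0+4/(h\epsilon)$. The bound on $t_0$ in Lemma A.2 finishes this part.

**Part (2).** By Lemma A.1, $0\le\Lambda^{(t)}_{*k}-\Lambda^{(t)}_{nk}\le z_*(0)-z_n(0)$. By conservation, the mean of the $\Lambda^{(t)}_{nk}$ is $\Delta^{(t)}_k/(K-1)$. This proves the first inequality, and also
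$$\mu_t\ge\rho(G_{kk}-G_k^{\max})+\tfrac K{K-1}\Delta_k^{(t)}.$$

When $z_k$ is the largest entry, $c\ge0$, so $\ell_k$ is increasing in every $z_n$. Hence $\mu\ge\rho_\epsilon$ implies $\ell_k\le\epsilon$. It follows that $\mu_{t_k-1}<\rho_\epsilon$ and $\mu_{t_k}\le\rho+O(h\epsilon)$. This gives the upper bound.

Replacing all $z_n$ by their mean increases neither $s$ nor $\kappa$, and so does not increase $\ell_k$. At time $t_k$, therefore, $z_k$ exceeds this mean by at least $\rho_\epsilon$. That difference equals $\rho(G_{kk}-G_k^{\rm avg})+\frac K{K-1}\Delta_k^{(t_k)}$, which gives the lower bound.

**Part (3).** The stopping rule and (4) give $e^{\mu_{T_2}}\ge(8\epsilon)^{-1/2}$, and Lemma A.1 gives $\mu_{T_2}\ge\mu_0$. By (4) and (5), for all $t$,
$$e^{2\mu_t}\le K^2\big((1+e^{\mu_0})^2+108ht\big).\tag{12}$$
With part (1), these inequalities give $\mu_{T_2}=\max\{\mu_0,\rho\}+O(\log K)$. In particular, $(\mathcal I-\mu_{T_2})_+=O(\log K)$. Moreover,
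$$\Pi_{k,\max\{\mu_0,\rho\}}z(0)=\Pi_{k,\rho}z(0)=\rho(G+D)e_k .$$
Lemma A.4 and the Lipschitz dependence of $\Pi_{k,r}$ on $r$ now give $\|z(T_2)-\rho(G+D)e_k\|_\infty=O(\log K)$. Equation (1) completes the proof. $\square$

## D Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

In this proof, constants may depend on $K$, $\eta$ and $M$. Equation (2) reads
$$(m_k+1)\tau_k=G_{kk}-1+\sum_{n\in A_k}G_{nk}.\tag{13}$$
For each of the finitely many choices of $(n,k,A_k)$, the condition $G_{nk}=\tau_k$ is thus a polynomial equation in $M$ that fails at $M=0$. So almost every $M$ is regular.

Fix a regular shift, and put $\bar\mu_k=\mu_k(Ge_k)$. By (2), $\bar\mu_k>1$ if $m_k=0$, and $\bar\mu_k<1$ otherwise. Since
$$\sum_k\sum_{n\ne k}(G_{kk}-G_{nk})=K\,\mathrm{tr}(GJ)\le K(K-1),$$
not all $\bar\mu_k$ exceed $1$. Hence $m^*\ge1$. By Theorem 2(1), $T_2\le\bar T:=C/\epsilon$ for some constant $C$.

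**Columns with $m_k=0$.** Here $s_0^2=O(\epsilon^{\bar\mu_k})=o(\epsilon)$. The loss stays $o(\epsilon)$, and by (4) the column moves by $o(1)$ up to time $\bar T$.

**Columns with $m=m_k\ge1$.** Choose $\delta\in(0,1/4)$ such that $\bar\mu_k<1-2\delta$ and $\tau_k+2\delta<\min_{n\in A_k}G_{nk}$. Put $t'=\lceil\epsilon^{-(1-2\delta)}\rceil$ and $t''=\lceil\epsilon^{-(1-\delta)}\rceil$. By (11), $t_0=O(\epsilon^{-1/8})=o(t')$, and by (4), $s_0^{-2}=o(t')$. So (5) gives, uniformly on $[t',\bar T]$,
$$s_t^{-2}=\Theta(t),\qquad (1-2\delta)\rho-O(1)\le\mu_t\le\rho+O(1).$$
The water level of $z(0)$ for margin $\mu_t$ therefore lies between $\rho\tau_k-O(1)$ and $\rho(\tau_k+2\delta)+O(1)$. By Lemma A.4, $\omega_t\ge\rho\tau_k-O(1)$, and $z_n(t)=\omega_t+O(1)$ for $n\in A_k$.

For $n\notin A_k$, regularity and (10) give $G_{nk}<\tau_k\le G_{kk}$. By (6), $-e^{-\rho G_{kk}}\le\lambda_n\le e^{-\omega_t}$, so $\lambda_n=o(e^{-z_n(0)})$. Thus $z_n(t)=z_n(0)+o(1)$ and $q_n=o(1)$.

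For $n\in A_k$, we have $hp_n^2\ge c_1/t$ for a constant $c_1>0$. Lemma A.1 then gives $\omega_t-z_n(t)=O((t'/t)^{c_1})$, which is $o(1)$ on $[t'',\bar T]$.

On this last interval, up to uniform factors $1+o(1)$, we therefore have
$$p_*\sim e^{-\mu},\qquad c\sim s\sim me^{-\mu},\qquad R\sim m(m+1)e^{-2\mu}.$$
Hence $\mu^+-\mu=\xi_k+\xi_*\sim h(m+1)^2e^{-2\mu}$, and $e^{2\mu}$ grows by $2h(m+1)^2+o(1)$ per step. Since $e^{2\mu_{t''}}=O(t'')$, uniformly on $[\rho t'',\bar T]$,
$$e^{2\mu_t}\sim2(m+1)^2ht,\qquad \ell_k\sim\frac{m}{4(m+1)ht}.\tag{14}$$

**The stopping time.** In a column with $m_k\ge1$, the loss exceeds $\epsilon$ up to time $2\rho t''$. So (14) applies at both $T_2-1$ and $T_2$, and the stopping rule gives $h\epsilon T_2\to m^*/(4(m^*+1))$.

Since $e^{2\rho}\sim K(K-1)/(2\epsilon)$, (14) now gives $\mu_{T_2}=\rho+b_k+o(1)$. By conservation,
$$(m+1)\omega_{T_2}+\mu_{T_2}=\rho\Big(G_{kk}+\sum_{n\in A_k}G_{nk}\Big)+o(1).$$
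With (13), this yields $\omega_{T_2}=\rho\tau_k-b_k/(m+1)+o(1)$. Hence $z(T_2)=\rho(G+D)e_k+Be_k+o(1)$ in every column, and (1) completes the proof. $\square$

### D.2 Proof of Theorem 4

By Theorem 2(3), $\|Q^{(T_1+T_2)}-\rho\bar Q\|=O(K\log K)$. So the margin of $w_k$ is $\rho\sigma_k^W+O_K(1)$. By (4), $\ell_k=\Theta_K(e^{-2\mu_+})$. The first claim follows from $e^{-2\rho}=\Theta_K(\epsilon)$ and $|\sigma_k^W|=O_K(1)$.

For the second claim, write
$$\ell_k(z)=\frac{(\sum_{n\ne k}e^{z_n})^2+\sum_{n\ne k}e^{2z_n}}{2(\sum_je^{z_j})^2}.$$
Changing every entry by at most $\delta$ changes $\log\ell_k$ by at most $4\delta$. Now apply Theorem 3. $\square$

## E Proof of Theorem 5

### E.1 Upper bound on forgetting

By (10), the columns of $\bar\Lambda$ have sums at most $1$. From $\bar\Delta_k\ge\sum_{n\ne k}(G_{nk}-\tau_k)$ we get $K\tau_k\ge[(G-I)\mathbf 1]_k$. Since $\|G-I\|\le1$, this gives $\sum_k(-\tau_k)_+^2\le1/K$. Also, $\bar\Lambda_{nk}\le|G_{nk}|+(-\tau_k)_+$. By Lemma 1 and the symmetry of $G$, every row of $\bar\Lambda$ has squared norm at most $(\frac12+K^{-1/2})^2\le\frac32$.

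Put $\delta=37.5/x^2$. Write $\bar\Lambda=\Lambda'+\Lambda''$, where $\Lambda'$ keeps the entries larger than $\delta$. The row sums of $\Lambda'$ are at most $3/(2\delta)$. The squared operator norm of a nonnegative matrix is at most the product of its largest row sum and largest column sum. Hence
$$\|\Lambda'\|\le\sqrt{3/(2\delta)}=x/5,\qquad \|\Lambda''\|_F^2\le K\delta .$$

Suppose $\sigma_k\le-x$. Since $\|a_k\|\le1$ and $\|a_k-a_n\|\le\sqrt2$, (3) and (10) give
$$\|\bar\Lambda a_k\|\ge(1+x)/\sqrt2-1\ge2x/5 ,$$
so $\|\Lambda''a_k\|\ge x/5$. On the other hand, $\sum_k\|\Lambda''a_k\|^2=\|\Lambda''M^\top\|_F^2\le K\delta$. There are therefore at most $25K\delta/x^2\le10^3K/x^4$ such indices. In particular, $\sigma_k>-6K^{1/4}$ for all $k$.

### E.2 Construction

The idea is that water-filling keeps only the positive entries of a signed matrix, which can greatly increase its operator norm.

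Let $m$ be the least power of two with $\sqrt m\ge34x$, and let $K_0=2m+2m^2=O(x^4)$. If $c_0$ is small enough, then $2K_0\le K$. Let $H$ be an $m\times m$ Hadamard matrix, and let $X$ consist of $m$ side-by-side copies of $\begin{pmatrix}H&-H\\-H&H\end{pmatrix}$. Then $X$ is a $2m\times2m^2$ sign matrix with zero row and column sums, and $\|X\|=2m$. Set
$$G_0=\frac12I_{K_0}+\frac1{4m}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad 0\preceq G_0\preceq I .$$
Call the first $2m$ coordinates *hubs* and the others *leaves*. Their normalized indicator vectors $\phi_{\rm hub}$ and $\phi_{\rm leaf}$ are eigenvectors of $G_0$ with eigenvalue $1/2$.

Extend these two vectors to an orthonormal eigenbasis. Let the rows of $Y$ be the basis vectors, each multiplied by the square root of its eigenvalue, so that $Y^\top Y=G_0$. Let $M$ be block diagonal with $b=\lfloor K/(2K_0)\rfloor$ copies of $\frac1{\sqrt2}\binom{Y}{-Y}$, padded with zeros to size $K\times K$. Then $\|M\|\le1$ and $M^\top\mathbf 1=0$. So $G=M^\top M$ consists of $b$ diagonal copies of $G_0$, padded with zeros.

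Fix a block. A leaf column of $G$ has diagonal entry $\frac12$. It has $m$ entries equal to $\frac1{4m}$, another $m$ equal to $-\frac1{4m}$, and $K-1-2m$ zeros. Its water level is $-\zeta$, where
$$\zeta=\frac1{4(K-m)}\le\frac1{2K}<\frac1{4m},$$
because (2) becomes $\frac12-\zeta=\frac14+(K-1-m)\zeta$. Each hub row has $m^2$ positive leaf entries. Summing the leaf columns of $D$ therefore gives
$$D\phi_{\rm leaf}=-\sqrt m\,\big(\tfrac14+m\zeta\big)\phi_{\rm hub}+\big(\tfrac12-2m^2\zeta\big)\phi_{\rm leaf}+\phi'.$$
Here $\phi'$ is supported outside the block, with entries $-\sqrt2\,m\zeta$. Since $K\ge4m^2$, we have $\|\phi'\|\le\frac12$ and $2m^2\zeta\le\frac14$.

Four rows of $M$ in this block equal $\pm\phi_{\rm hub}/2$ and $\pm\phi_{\rm leaf}/2$. The other rows in the block are orthogonal to both vectors. Take $k$ with $a_k=\pm\phi_{\rm leaf}/2$, and consider
$$v_n^\top\bar Qv_k+\tfrac1K=\mathbf 1_{\{n=k\}}+a_n^\top Da_k .$$
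This number is:

- at least $\sqrt m/16$ for the index $n$ with $a_n=\mp\phi_{\rm hub}/2$;
- between $1$ and $9/8$ for $n=k$;
- at most $0$ for the other rows of the block;
- at most $1/4$ for rows outside the block.

So one incorrect feature leads all other features by at least $(\sqrt m-18)/16\ge x$. This holds for $2b\ge K/(2K_0)=\Omega(K/x^4)$ queries. By Theorem 2(3), each of them has $\ell_k\to1$. Thus $\liminf F\ge2b/K$, and part (1) is proved.

### E.3 Relearning

If $\epsilon\le e^{-K}$, then $\rho=\Theta(\log(1/\epsilon))$ and $K=O(\rho)$. By Theorem 2(3), the source weights after fine-tuning are within $O(\rho\log K)$ of $\rho V^\top\bar QV$.

For every shift, Section E.1 then gives $1/p_k\le K\exp(O(K^{1/4}\rho))$ at the start of the third phase. Lemma A.2 yields $\eta T_3\le\exp(O(K^{1/4}\rho))$.

For the shift of Section E.2 with $x=\Theta(K^{1/4})$, some column has $\pi_k\ge x\rho-O(\rho\log K)$. This is at least $x\rho/2$ for large $K$. Lemma A.5 gives $\eta T_3\ge e^{x\rho/2-1}/4$. Part (2) follows after adjusting $c_0$ and $C_0$. $\square$

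## F Case Study

**Diagonal shifts:** If $M=\mathrm{diag}(\gamma)$, then (3), (10) and $0\le\bar\Lambda_{nk}\le\bar\Delta_k$ give
$$\sigma_k=1+\gamma_k^2\bar\Delta_k+\min_{n\ne k}\gamma_k\gamma_n\bar\Lambda_{nk}\ge1+(\gamma_k^2-|\gamma_k|)\bar\Delta_k\ge\tfrac34 .$$

**Two-feature case:** Let $K=2$ and $M=\mathrm{diag}(\gamma_1,\gamma_2)$. Suppose that $\bar\mu_k=(\gamma_k^2+\gamma_1\gamma_2)/2<1$ for both $k$. Then the shift is regular, $\bar\Delta_k=(1-\bar\mu_k)/2$ and $B=0$. Theorem 4 gives
$$L_k^V(Q^{(T_1+T_2)})=\big(\tfrac12+o(1)\big)\,\epsilon^{1+\bar\mu_k(1-\bar\mu_k)},\qquad k=1,2 .$$
The case study in [1] obtains this exponent for the less correlated feature and gives only an interval for the other.

**Orthogonal shift:** For $M=0$, the $z_n$ stay equal, so $g^+-g=\frac K{K-1}\xi_k\le4he^g$. Thus $e^{-g}$ falls by at most $4h$ per step, and it must go from $K-1$ to at most $1$. Also, $s^{-2}$ must go from at most $4$ to at least $1/(2\epsilon)$. By (5), $hT_2=\Omega(K+1/\epsilon)$ once $K+1/\epsilon$ exceeds an absolute constant. So Theorem 2(1) is sharp.

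**A rank-one shift:** Let $K\ge3$, $y=(2,1,0,\dots,0)^\top/\sqrt5$ and $M=ay^\top$, where $a\perp\mathbf 1$ is a unit vector. Then $G=yy^\top$, $\tau_1=1/10$ and $m_1=1$. Nearby regular shifts also have $m_1=1$, so $B_{11}=-\frac12\log K+O(1)$. So Theorem 2(3) is sharp.

In the second column of this $G$, the initial value of $c$ tends to $-1$ as $\epsilon\to0$. The $\beta$-type weights with $n\ge3$ therefore increase at first. Hence the sign property used in [1] does not hold for general shifts.

## G Extension: Proof of Theorem 6

**Lemma G.1.** *In the setting of Appendix A, suppose that $0<\mu_t<\mathcal I$ and that $|z_n(0)-z_k(0)|\ge\log4K$ for all $n$. Then $\|z(t)-\mathcal P_{k,\mu_t}z(0)\|_\infty=O_K(1)$.*

*Proof.* Translate so that $z_k(0)=0$, and let $A=\{n:z_n(0)>0\}$. Fix $n\in A$. Whenever $p_n\le1/(4K)$ and $z_n-z_k\ge\log4K$, one step changes $z_n-z_k$ by
$$h\big[p_n(\|p\|^2-p_k-p_n)-p_kR\big]\ge h\big[p_n/(2K)-2p_k\big]\ge0 .$$
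Since $\mu_t>0$, we must have $p_n>1/(4K)$ at some time up to $t$. At that time $\omega-z_n\le\log4K$, and Lemma A.1 preserves this inequality.

Because $\mu_t<\mathcal I$, the water level in Lemma A.4 is positive. Hence $\omega_t\ge-\log6$. By (7) and (8), $z_n(t)=z_n(0)+O(1)$ for $n\notin A$. Conservation now gives $\omega_t+\mu_t=\mathcal I-|A|\omega_t+O_K(1)$, which is the claim. $\square$

**Proof of Theorem 6.** Let $T$ be the length of the phase, and let $r=\max\{1,\pi^*/2\}$. The function $\pi_k$ is continuous and positively homogeneous. By Lemma A.5, column $k$ therefore has $t_0\le e^{\rho(\pi_k(z^k)+o(1))}$. By (5), $T\le e^{\rho(2r+o(1))}$. The stopping rule, Lemma A.1 and (12) give, in each column,
$$\max\{\mu_0,\rho\}-o(\rho)\le\mu_T\le\max\{\mu_0,r\rho\}+o(\rho).$$

If $\pi^*\le2$, the two sides agree. If in addition some $\mu_k(z^k)<1$, then that column has $s_0^{-2}=o(1/\epsilon)$, and (5) gives $hT=\Omega(1/\epsilon)$.

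If $\pi^*>2$, Lemma A.5 gives $T=e^{\rho(\pi^*+o(1))}$. Every column other than the maximizer has $t_0=o(T)$. By (5), such a column has $\mu_T\ge r\rho-o(\rho)$, and its loss is already below $\epsilon$ at time $T-1$. So the maximizing column first meets the stopping rule at time $T$. By (4) and $s\le e^2s^+$, its margin is then $\rho+O_K(1)$.

This proves the claim on $T$. It also shows that $\mu_T/\rho\to\max\{\mu_k(z^k),r_k\}$ in every column. If $\mathcal I_k(z^k)\le r_k$, Lemma A.4 and continuity of the projection give $z(T)/\rho\to\Pi_{k,r_k}z^k$. Otherwise $\mu_k(z^k)<0$, Lemma G.1 applies for small $\epsilon$, and $z(T)/\rho\to\mathcal P_{k,r_k}z^k$. Equation (1) completes the proof. $\square$

**The third phase need not be a projection.** Take the shift and the query $v_k$ of Section E.2, with $m$ large. Then $a=v_k^\top\bar Qv_k\in[\frac12,\frac98]$, and the part of $\bar Qv_k$ orthogonal to $v_k$ has norm at least $\sqrt m/16-1$. We can therefore choose $W$ with $w_1=v_k$ and
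$$W^\top\bar Qw_1=(a,y,2,0,\dots,0)^\top,\qquad y\ge10 .$$
The projection of this column has margin $1$, second entry $(a+y-1)/2>2$ and third entry $2$. If a phase on $W$ ends with margin $\rho+o(\rho)$ in this column, Lemma G.1 makes the second and third weights equal up to $O_K(1)$. So the normalized final weights cannot converge to the projection.
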